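# Damped Anderson Mixing for Long-Horizon Reinforcement Learning: Explicit Rates, a Sharp Depth Threshold, and Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson mixing improves each Bellman step by a gain factor, but this factor is known only after the step and may equal one. We prove rates for the sliding-window method that are known in advance. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the Jacobian in the least-squares norm, with $\sigma_1<1$. We show that the undamped method of depth $m$ contracts over $m+1$ steps by $\sigma_{p+1}^{m+1-p}\prod_{i\le p}(\sigma_i-\sigma_{p+1}^2)/(1-\sigma_i)$, for each $p\le m$. We also show that any fixed depth $m>2\sigma_2/(1-\sigma_2)$ makes the iteration count logarithmic in the horizon $1/(1-\sigma_1)$. This threshold is sharp over arbitrary initial windows: below it, there are Markov decision processes on which the count is linear in the horizon. The rates are global for policy evaluation and local for the MellowMax operator, and they extend to variable damping. With a small stable regularization, they hold up to an arbitrarily small loss without any hypothesis on the mixing coefficients.

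## 1 Introduction

Many reinforcement learning (RL) algorithms approximate the fixed point of a Bellman operator. With discount factor $\gamma$, plain iteration needs about $1/(1-\gamma)$ steps to reduce the error by a constant factor. Long horizons are therefore expensive, even when the underlying Markov chain mixes in a few steps.

Without assumptions on the chain, methods that combine past Bellman residuals cannot improve the geometric rate $\gamma$ in the worst case [12, 13]. When the chain mixes quickly, its slow modes can be removed by explicit deflation [14]. Anderson mixing [2, 3] uses no spectral information. It combines the last $m+1$ iterates by least squares, and it has worked well in value iteration and deep RL [1, 4, 5]. With unlimited memory it is essentially GMRES on linear problems [3], and GMRES tolerates a few outlying eigenvalues or singular values [15–18]. Those results do not transfer to a sliding window, whose iterates do not minimize over the Krylov space.

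Toth and Kelley [6] showed that windowed mixing with bounded coefficients locally retains the contraction rate of plain iteration. Evans et al. [7] bounded one step by the gain $\theta_k$ of the least-squares problem, and Pollock and Rebholz [8] sharpened the remainder. Sun et al. [1] brought this analysis to RL. For smooth Bellman operators with derivative bounded by $c_1$, and coefficients that are bounded and away from zero, their main theorem reads
$$
\|e_{k+1}\|_\infty\le\theta_k(1-\beta_k+c_1\beta_k)\|e_k\|_\infty+\text{terms quadratic in the stored residuals}. \tag{1}
$$
Here $e_k$ is the Bellman residual and $\beta_k$ is the damping parameter. Nothing in (1) keeps $\theta_k$ away from one.

Garner, Lerman and Zhang [9] proved a strict improvement of the rate for symmetric Jacobians. Their explicit bound does not depend on $m$, and they expected better bounds at larger depth. The closest work to ours is by Lerman and Zhang [10], who characterize when the rate on an affine contraction is strictly below its norm. They also give explicit and local nonlinear bounds, and examples where the improvement over the norm $q$ is only $O(1-q)$. Quartz, Liu and De Sterck [11] give a two-step local rate for $m=1$, and show that for $m\ge2$ the method can diverge on smooth contractions. To our knowledge, no earlier result shows that a fixed window improves the order of the dependence on the horizon over a general class of mixing chains.

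In this paper, we replace the unknown gain in (1) by explicit rates, without assuming symmetry or normality. Theorem 1 is an outlier bound of GMRES type for the sliding window. Theorem 2 shows that a depth independent of $\gamma$ reduces the horizon factor from $1/(1-\gamma)$ to its logarithm. Theorems 3 and 4 carry these rates to nonlinear operators and to the regularized method of [1]. Finally, we show that neither the depth threshold nor the logarithm can be improved.

## 2 Acceleration and Convergence Analysis

We first describe the method and isolate the one property of its residuals that we use. We then state the rates. Proofs are in the appendices.

**Background.** Take a finite Markov decision process (MDP) with $n\ge2$ state-action pairs, reward $\mathcal R$ and discount factor $\gamma\in(0,1)$. The MellowMax Bellman operator [19], with parameter $\omega>0$, is
$$
\mathcal TQ(s,a)=\mathcal R(s,a)+\frac{\gamma}{\omega}\sum_{s'}\Pr(s'\mid s,a)\log\Big(\frac1{|\mathcal A|}\sum_{a'}e^{\omega Q(s',a')}\Big).
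$$
Its Jacobian at the fixed point $Q^*$ is $J=\gamma P$, where $P$ is the transition matrix on state-action pairs of the policy $\pi(a\mid s)\propto e^{\omega Q^*(s,a)}$. The policy evaluation operator is affine, with a Jacobian of the same form. The hard-max operator is affine near $Q^*$ when optimal actions are unique. Theorems 1–4 apply to general maps $\mathcal T:\mathbb R^n\to\mathbb R^n$ with a fixed point $Q^*$.

### 2.1 Anderson Mixing for the Bellman Equation

Fix an inner product on $\mathbb R^n$ in which to solve the least-squares problems. Norms $\|\cdot\|$, adjoints and singular values refer to it. We write $|\cdot|$ for the Euclidean norm of a coefficient vector. Fix a depth $m\ge1$ and put
$$
e_k=\mathcal TQ^{(k)}-Q^{(k)},\qquad \delta_k=Q^{(k)}-Q^{(k-1)},\qquad E_k=\max_{k-m\le i\le k}\|e_i\|,
$$
$$
\Delta_k=[\delta_k,\dots,\delta_{k-m+1}],\qquad H_k=[e_k-e_{k-1},\dots,e_{k-m+1}-e_{k-m}].
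$$
For $k\ge m$, damped Anderson mixing computes
$$
\tau^{(k)}\in\operatorname*{argmin}_{\tau\in\mathbb R^m}\|e_k-H_k\tau\|^2, \tag{2}
$$
$$
u_k=e_k-H_k\tau^{(k)},\qquad Q^{(k+1)}=Q^{(k)}-\Delta_k\tau^{(k)}+\beta_ku_k. \tag{3}
$$
The mixed residual $u_k$ is the point of least norm in the affine hull of $e_{k-m},\dots,e_k$.

The *initial window* $Q^{(0)},\dots,Q^{(m)}$ is arbitrary. A constant initial window reproduces the usual start from a single point.

### 2.2 Connection Between Anderson Mixing and a Residual Inequality

**Assumption 1.** The map $\mathcal T$ is continuously differentiable near $Q^*$, and $J=\mathcal T'(Q^*)$ satisfies $\|J\|<1$. There is $\beta>0$ with $\beta_k\in[\beta,1]$ for all $k$.

Contractivity in the least-squares norm is also assumed in [9, 10], but it is not among the stated hypotheses of [1]. Matching the norms matters already in (1). For $e_k=(1,1)$ and $e_{k-1}=(2,-1)$, Euclidean mixing gives $u_k=(6/5,3/5)$, so the gain in the sup norm exceeds one. Section 3.2 gives norms in which Bellman operators satisfy Assumption 1.

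Put
$$
M_k=(1-\beta_k)I+\beta_kJ,\qquad B=(1-\beta)I+\beta JJ^*,
$$
and let $1>\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of $B^{1/2}$. When $\beta=1$, these are the singular values of $J$.

For any sequence $(e_k)_{k\ge0}$ and any $k\ge m$, let $u_k$ be the point of least norm in $\operatorname{aff}\{e_{k-m},\dots,e_k\}$. We call the sequence *admissible* if, for every $k\ge m$,
$$
e_{k+1}=B^{1/2}y_k\quad\text{for some }y_k\text{ with }\|y_k\|\le\|u_k\|. \tag{4}
$$
Admissible sequences satisfy $\|e_{k+1}\|\le\sigma_1\|u_k\|\le\sigma_1\|e_k\|$ for $k\ge m$.

**Proposition 1.** *Under Assumption 1, if $\mathcal T$ is affine, the residuals of (2)–(3) are admissible for every initial window. If $\mathcal T$ is affine near $Q^*$, they are admissible for every initial window sufficiently close to $Q^*$.*

### 2.3 Convergence Rate Analysis

The first theorem shows that depth removes the leading singular values from the rate.

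**Theorem 1.** *Let $0\le p\le\min\{m,n-1\}$. Every admissible sequence satisfies, for all $k\ge m$,*
$$
\|u_{k+m+1}\|\le\Theta_p\|u_k\|,\qquad 
\Theta_p=\sigma_{p+1}^{\,m+1-p}\prod_{i=1}^p\frac{\sigma_i-\sigma_{p+1}^2}{1-\sigma_i}. \tag{5}
$$

The rate per step, $\Theta_p^{1/(m+1)}$, tends to $\sigma_{p+1}$ as $m$ grows. For example, $\sigma_1=0.99$, $\sigma_2=0.5$ and $m=10$ give a rate below $0.79$, in every dimension.

For $p=1$, the bound (5) is useful once $m$ is of order $\log\frac1{1-\sigma_1}$. The next theorem uses the overlap between successive windows and needs only a depth independent of $\sigma_1$.

**Theorem 2.** *Let $\Lambda=2\sigma_2/(1-\sigma_2)$, and let $d$ be an integer with $\Lambda<d\le m$. Put*
$$
h=1-\frac\Lambda d,\qquad L=\Big\lceil\frac2h\log\frac1{1-\sigma_1^{2d}}\Big\rceil,\qquad N=(2L+1)d.
$$
*Every admissible sequence satisfies, for all $k\ge m$,*
$$
\|e_{k+N}\|^2\le(1-h/6)\,\|e_k\|^2. \tag{6}
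$$

Thus, when $\sigma_2<m/(m+2)$, reducing the residual by a factor $\varepsilon\le1/2$ takes
$$
O_{m,\sigma_2}\Big(\log\frac e{1-\sigma_1}\,\log\frac1\varepsilon\Big)
$$
steps. Depth one suffices when $\sigma_2<1/3$.

Let $\rho_*$ be the smallest of the rates $\Theta_p^{1/(m+1)}$ and $(1-h/6)^{1/(2N)}$ over all permitted $p$ and $d$. The choice $p=0$ shows that $\rho_*\le\sigma_1$. For nonlinear operators we add a condition on the coefficients.

**Assumption 2.** There is a constant $c$ such that, for all $k\ge m$,
$$
\sum_{i=0}^{m-1}|\tau_i^{(k)}|\,\|e_{k-i}-e_{k-i-1}\|\le cE_k.
$$

This holds whenever the mixing coefficients are bounded, and it does not require them to stay away from zero. For $m=1$ it always holds with $c=1$, because $H_k\tau^{(k)}$ is an orthogonal projection of $e_k$.

**Theorem 3.** *Let Assumption 1 hold, and fix $c$ and $\rho\in(\rho_*,1)$. There are a constant $C$ and a neighborhood of $Q^*$ with the following property. Every run of (2)–(3) that satisfies Assumption 2 and has its initial window in this neighborhood obeys*
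$$
\|e_k\|\le C\rho^{k-m}E_m\qquad(k\ge m). \tag{7}
$$
*Moreover, $\limsup_k\|Q^{(k)}-Q^*\|_\infty^{1/k}\le\rho_*$.*

When $\mathcal T'$ is Lipschitz, Lemma 1 in Appendix C also gives $e_{k+1}=M_ku_k+O(E_k^2)$ along these runs. Taking sup norms recovers (1).

## 3 Stabilization Analysis and Bellman Operators

We now remove Assumption 2 by regularization, and then express $\rho_*$ in terms of the MDP.

### 3.1 Stable Regularization

Following Fu, Zhang and Boyd [21], Sun et al. [1] replace (2) by
$$
\tau^{(k)}\in\operatorname*{argmin}_\tau\ \|e_k-H_k\tau\|^2+\eta\big(\|\Delta_k\|_F^2+\|H_k\|_F^2\big)|\tau|^2, \tag{8}
$$
where $\|\cdot\|_F^2$ is the sum of the squared norms of the columns. They give no convergence rate for this variant.

**Theorem 4.** *Let Assumption 1 hold and let $\rho\in(\rho_*,1)$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, the method (8), (3) satisfies (7) for some $C$ and all initial windows sufficiently close to $Q^*$. No assumption on the coefficients is needed.*

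### 3.2 Effects of the Horizon and of the Norm

Let $J=\gamma P$ with $P$ stochastic, and take $\beta=1$. For a positive probability vector $\nu$ and a weight $t>0$, define
$$
\|x\|^2=t^2(\nu^Tx)^2+\operatorname{Var}_\nu(x),
$$
$$
\lambda^2=\sup_x\frac{\operatorname{Var}_\nu(Px)}{\operatorname{Var}_\nu(x)},\qquad
\chi^2=\sup_x\frac{(\nu^TPx-\nu^Tx)^2}{\operatorname{Var}_\nu(x)}.
$$
The suprema are over nonconstant $x$. The number $\lambda$ measures the one-step mixing of the chain at the fixed point.

**Proposition 2.**

*(a) If $\nu$ is stationary for $P$ and $t=1$, then $\sigma_1=\gamma$ and $\sigma_2=\gamma\lambda$.*

*(b) For any $\nu$, if $\lambda<1$ and $t^2\chi^2\le(1-\gamma)(1-\lambda^2)$, then $\sigma_1\le\sqrt\gamma$ and $\sigma_2\le\gamma\lambda$.*

Part (a) is the familiar on-policy norm [20], also used in [10]. It exists whenever $P$ is irreducible. For doubly stochastic $P$ it gives the Euclidean method of [1]. Part (b) allows other weights, such as uniform ones, provided the mean of the residual is weighted down.

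**Corollary 1.** *In either case of Proposition 2, with $\lambda<1$,*
$$
\rho_*\le\Big(\frac{2\lambda^m}{1-\gamma}\Big)^{1/(m+1)}.
$$
*If $m>2\lambda/(1-\lambda)$, there is $c_0>0$, depending only on $m$ and $\lambda$, such that*
$$
\rho_*\le\exp\Big(-\frac{c_0}{\log(e/(1-\gamma))}\Big). \tag{9}
$$
*If $m\ge4\lambda/(1-\lambda)$, one may take $c_0=(1-\lambda)/768$.*

For comparison, Theorem 3.1 of [10] starts from a polynomial $\psi(z)=\sum_{j\le d}a_jz^j$ with $d\le m$, $\psi(1)=1$ and $\epsilon=\|\psi(J)\|/\|J\|^d<1$. It gives the rate $\|J\|x^{1/(d+1)}$, where $x=\epsilon+b\sqrt{1-x^2}$ for a constant $b\ge d^{-1/2}\sum_jj|a_j|$. Since $\gamma$ is an eigenvalue of $J$,
$$
1-\epsilon\le1-|\psi(\gamma)|\le(1-\gamma)\sum_jj|a_j|,
$$
and so $1-x^2\le d(1-\gamma)^2$. That rate is therefore $1-O_m(1-\gamma)$ for every choice of $\psi$. The numerical-radius bound of [10] is at least $\gamma$. Their bound for symmetric spectra in $[-\gamma',\gamma]$ improves on $\gamma$ by a constant times $(1-\gamma)(\gamma-\gamma')$. In (9), the distance from one is of order $1/\log\frac1{1-\gamma}$.

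## 4 Lower Bounds

The MDPs in this section have one action and zero reward, so the hard-max and MellowMax operators both equal $Q\mapsto\gamma PQ$. The matrices $P$ are positive and doubly stochastic, the norm is Euclidean up to scaling, and $\beta_k=1$.

### 4.1 Sharpness of the Depth Threshold

**Theorem 5.** *Let $m\ge1$ and $\sigma\in(0,1)$ satisfy $m<\Lambda=2\sigma/(1-\sigma)$. For every $\gamma$ sufficiently close to one, there is an MDP with $2m$ states, $\sigma_1=\gamma$ and $\sigma_2=\sigma$, and an initial window for which (2)–(3) gives*
$$
\|e_k\|=\rho^k\|e_0\|>0,\qquad 1-\rho=\Big(\frac{\Lambda}{\Lambda-m}+o(1)\Big)(1-\gamma)\quad(\gamma\to1).
$$
*Along this run the mixing coefficients are unique, nonzero and independent of $k$.*

The worst-case iteration count is thus logarithmic in the horizon for $m>\Lambda$ and linear for $m<\Lambda$. These runs satisfy all hypotheses of (1), so those hypotheses alone cannot imply a better order in the horizon.

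### 4.2 Necessity of the Logarithm

For affine $\mathcal T$, any method with $Q^{(j+1)}\in Q^{(0)}+\operatorname{span}\{e_0,\dots,e_j\}$ has $e_k=\psi(J)e_0$, where $\deg\psi\le k$ and $\psi(1)=1$. This includes Anderson mixing of any depth from a single point. Its mixed residual after $k$ steps has the same form.

**Proposition 3.** *Let $\gamma,\lambda\in(0,1)$ and $k\ge1$. There is an MDP with $\sigma_1=\gamma$ and $\sigma_2=\gamma\lambda$, and a residual $e_0\ne0$, such that every polynomial with $\deg\psi\le k$ and $\psi(1)=1$ satisfies*
$$
\|\psi(J)e_0\|\ge\frac{\gamma^k}{2}\min\Big\{1,\frac{(1-\lambda)^{3/2}\lambda^{k-1}}{1-\gamma}\Big\}\|e_0\|.
$$

For fixed $\lambda$ and $\gamma\to1$, reducing the residual by a factor of three therefore takes at least $(1-o(1))\log\frac1{1-\gamma}\big/\log\frac1\lambda$ steps, even with unlimited memory. For $\lambda\ge1/2$, Theorem 2 matches this up to an absolute constant, using depth $\lceil4\lambda/(1-\lambda)\rceil$.

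Taking $k=m+1$ also shows that $\Theta_1$ is sharp up to the factor $2(1-\lambda)^{-3/2}$ whenever the second term attains the minimum.

## 5 Discussion and Conclusion

Our results concern exact Bellman evaluations and require contractivity in the least-squares norm. For nonlinear operators they are local, and we have not quantified the neighborhood or $\eta_0$. Theorem 5 uses a prescribed initial window, and we have not proved it for a start from a single point. We also leave open the boundary case $m=\Lambda$, and whether the product $\log\frac1{1-\gamma}\log\frac1\varepsilon$ can be replaced by a sum at fixed depth.

Within this setting, the gain estimate (1) becomes an explicit rate that improves with depth. On a mixing chain, a window proportional to $1/(1-\lambda)$ reduces the dependence on the horizon from linear to logarithmic, without computing any eigenvector.

## References

[1] K. Sun, Y. Wang, Y. Liu, Y. Zhao, B. Pan, S. Jui, B. Jiang, and L. Kong, "Damped Anderson mixing for deep reinforcement learning: Acceleration, convergence, and stabilization," *NeurIPS*, 2021. arXiv:2110.08896.

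[2] D. G. Anderson, "Iterative procedures for nonlinear integral equations," *J. ACM*, vol. 12, 1965.

[3] H. F. Walker and P. Ni, "Anderson acceleration for fixed-point iterations," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[4] M. Geist and B. Scherrer, "Anderson acceleration for reinforcement learning," arXiv:1809.09501, 2018.

[5] W. Shi, S. Song, H. Wu, Y.-C. Hsu, C. Wu, and G. Huang, "Regularized Anderson acceleration for off-policy deep reinforcement learning," *NeurIPS*, 2019.

[6] A. Toth and C. T. Kelley, "Convergence analysis for Anderson acceleration," *SIAM J. Numer. Anal.*, vol. 53, 2015.

[7] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, "A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)," *SIAM J. Numer. Anal.*, vol. 58, 2020.

[8] S. Pollock and L. G. Rebholz, "Anderson acceleration for contractive and noncontractive operators," *IMA J. Numer. Anal.*, vol. 41, 2021.

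[9] C. Garner, G. Lerman, and T. Zhang, "Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations," arXiv:2311.02490.

[10] G. Lerman and T. Zhang, "When windowed Anderson acceleration converges faster," arXiv:2610.30073, 2026.

[11] T. Quartz, J. Liu, and H. De Sterck, "On the global convergence of Anderson acceleration," arXiv:2612.02735, 2026.

[12] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Oper. Res.*, vol. 71, 2023.

[13] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," *NeurIPS*, 2023.

[14] J. Lee, A. Rakhsha, E. K. Ryu, and A.-m. Farahmand, "Deflated dynamics value iteration," arXiv:2407.10454, 2024.

[15] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, "GMRES and the minimal polynomial," *BIT*, vol. 36, 1996.

[16] I. Moret, "A note on the superlinear convergence of GMRES," *SIAM J. Numer. Anal.*, vol. 34, 1997.

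[17] S. Hyvönen and O. Nevanlinna, "Robust bounds for Krylov methods," *BIT*, vol. 40, 2000.

[18] J. Blechta, "Stability of linear GMRES convergence with respect to compact perturbations," arXiv:2005.12960, 2020.

[19] K. Asadi and M. L. Littman, "An alternative softmax operator for reinforcement learning," *ICML*, 2017.

[20] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[21] A. Fu, J. Zhang, and S. Boyd, "Anderson accelerated Douglas–Rachford splitting," *SIAM J. Sci. Comput.*, vol. 42, 2020.

[22] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

## A Proof: The Residual Inequality

We use a standard factorization: if $MM^*\preceq B$, then $M=B^{1/2}W$ with $\|W\|\le1$. Indeed, $B^{1/2}x\mapsto M^*x$ is a well-defined linear map of norm at most one on the range of $B^{1/2}$. Its extension by zero on the orthogonal complement is $W^*$.

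**Proof of Proposition 1.** Since $\beta_k\ge\beta$ and $JJ^*\preceq I$,
$$
M_kM_k^*=(1-\beta_k)I+\beta_kJJ^*-\beta_k(1-\beta_k)(I-J)(I-J)^*\preceq B.
$$
Hence
$$
M_k=B^{1/2}W_k,\qquad\|W_k\|\le1. \tag{A1}
$$
If $\mathcal T$ is affine on a ball about $Q^*$ that contains the window, then $u_k=(J-I)(Q^{(k)}-\Delta_k\tau^{(k)}-Q^*)$. By (3),
$$
(J-I)(Q^{(k+1)}-Q^*)=M_ku_k.
$$
For globally affine $\mathcal T$ the left side is $e_{k+1}$, and (A1) gives (4).

In the local case, the same identity gives $\|Q^{(k+1)}-Q^*\|\le E_k/(1-\|J\|)$. For small $E_k$ the new iterate thus stays in the ball, so $e_{k+1}=M_ku_k$ and $E_{k+1}\le E_k$. Induction completes the proof. ∎

## B Proof: Convergence Rates

### Proof of Theorem 1

Write $\sigma=\sigma_{p+1}$. We first make three reductions.

- We may assume $\sigma>0$. By the factorization in Appendix A, admissibility persists when $B$ is replaced by $(1-\epsilon)B+\epsilon I$, and we can let $\epsilon\to0$.
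- The case $p=0$ follows from $\|u_{j+1}\|\le\|e_{j+1}\|\le\sigma_1\|u_j\|$.
- If $\sigma_p=\sigma$, then $\Theta_p=\Theta_{p-1}$. So we may assume $p\ge1$ and $\sigma_p>\sigma$.

Let $f_1,\dots,f_p$ be orthonormal eigenvectors of $B$ for $\sigma_1^2,\dots,\sigma_p^2$. Let $F:\mathbb R^p\to\mathbb R^n$ have columns $(\sigma_i^2-\sigma^2)^{1/2}f_i$. Then
$$
B\preceq\sigma^2I+FF^*,\qquad F^*F=\operatorname{diag}(\sigma_i^2-\sigma^2).
$$

**Step 1: nested affine hulls.** Shift indices so that $k=0$. For $1\le j\le m+1$, let $v_j$ be the point of least norm in $\operatorname{aff}\{e_1,\dots,e_j\}$. These residuals all belong to the window at time $j$, so $\|u_j\|\le\|v_j\|$.

If $v_{m+1}=0$ we are done. Otherwise $u_0$ and all $v_j$ are nonzero, and we put
$$
\hat v_j=\frac{v_j}{\|v_j\|},\qquad\rho_1=\frac{\|v_1\|}{\|u_0\|},\qquad\rho_j=\frac{\|v_j\|}{\|v_{j-1}\|}\quad(j\ge2).
$$
It suffices to prove $\prod_{j=1}^{m+1}\rho_j\le\Theta_p$. Define
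$$
Y_j=\operatorname{span}\{e_i-e_1:1\le i\le j\},\qquad Z_j=\operatorname{span}\{e_1,\dots,e_j\}^\perp,
$$
with $Y_0=\{0\}$ and $Z_0=\mathbb R^n$. For $j\ge1$ we have the orthogonal decomposition $\mathbb R^n=Y_j\oplus\mathbb R\hat v_j\oplus Z_j$. We write $\Pi_Y$ for the orthogonal projection onto $Y$.

**Step 2: a test vector.** Fix $j$ and put $\phi=F^*\hat v_j$. For $z\in Z_j$ we have $\langle e_j,\hat v_j+z\rangle=\|v_j\|$. By (4) and Cauchy–Schwarz,
$$
\rho_j^2\le\|B^{1/2}(\hat v_j+z)\|^2\le\sigma^2(1+\|z\|^2)+|\phi+F^*z|^2.
$$
The first inequality with $z=0$ gives $\rho_j\le\sigma_1<1$. Now set
$$
y=(\sigma^2I+F^*\Pi_{Z_j}F)^{-1}\phi,\qquad q=\phi^Ty=\sigma^2|y|^2+\|\Pi_{Z_j}Fy\|^2.
$$
For $z=-\Pi_{Z_j}Fy$ we have $\phi+F^*z=\sigma^2y$. Therefore
$$
\rho_j^2\le\sigma^2(1+q). \tag{B1}
$$

**Step 3: a determinant potential.** Define the positive definite $p\times p$ matrices
$$
A_*=\operatorname{diag}\big(\sigma_i(1-\sigma_i)\big),\qquad C_*=\sigma^2\operatorname{diag}(1-\sigma_i),
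$$
$$
A_j=A_*+F^*\Pi_{Y_j}F,\qquad C_j=C_*+F^*\Pi_{Z_j}F.
$$
The potential $\Phi_j=\det A_j/\det C_j$ is nondecreasing in $j$. We claim that
$$
\rho_j^2\le\sigma^2\,\Phi_j/\Phi_{j-1}\qquad(1\le j\le m+1). \tag{B2}
$$

For $j=1$ we have $A_1=A_0$ and $C_0=C_1+\phi\phi^T$. Since $C_*\preceq\sigma^2I$,
$$
\Phi_1/\Phi_0=1+\phi^TC_1^{-1}\phi\ge1+q,
$$
and (B1) gives (B2).

Let $j\ge2$, and write $\rho=\rho_j$ and $\vartheta=\sqrt{1-\rho^2}>0$. If $\rho\le\sigma$, then (B2) is immediate. So assume $\rho>\sigma$, which gives $q>0$ by (B1).

Since $v_j=e_1-\Pi_{Y_j}e_1$, the unit vector $w$ along $v_{j-1}-v_j$ spans $Y_j\ominus Y_{j-1}$, and $\hat v_{j-1}=\rho\hat v_j+\vartheta w$. The unit vector $\xi=\vartheta\hat v_j-\rho w$ is orthogonal to $Y_{j-1}$, $\hat v_{j-1}$ and $Z_j$, so it spans $Z_{j-1}\ominus Z_j$. With $a=F^*w$ and $b=F^*\xi$, we get
$$
\vartheta\phi=\rho a+b,\qquad A_{j-1}=A_j-aa^T,\qquad C_{j-1}=C_j+bb^T.
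$$
The matrix determinant lemma gives
$$
x:=\frac{\det A_{j-1}}{\det A_j}=1-a^TA_j^{-1}a,\qquad X:=\frac{\det C_{j-1}}{\det C_j}=1+b^TC_j^{-1}b.
$$
Applying Cauchy–Schwarz to $\vartheta q=\rho\,a^Ty+b^Ty$ yields
$$
\vartheta^2q^2\le\big[\rho^2(1-x)+\sigma^2(X-1)\big]\big[y^TA_jy+\sigma^{-2}y^TC_jy\big]. \tag{B3}
$$

To evaluate the second bracket, note that
$$
A_*+\sigma^{-2}C_*=(1-\sigma^2)I-F^*F,\qquad \|Fy\|^2=\|\Pi_{Y_j}Fy\|^2+q^2+\|\Pi_{Z_j}Fy\|^2.
$$
The bracket therefore equals
$$
(1-\sigma^2)|y|^2+(\sigma^{-2}-1)\|\Pi_{Z_j}Fy\|^2-q^2=q(\sigma^{-2}-1-q).
$$
By (B1), this is at most $q\vartheta^2/\sigma^2$. Substituting in (B3) and using (B1) again,
$$
\rho^2-\sigma^2\le\sigma^2q\le\rho^2-\sigma^2+\sigma^2X-\rho^2x.
$$
Hence $\rho^2\le\sigma^2X/x$, which is (B2).

**Step 4: telescoping.** We have $A_0=A_*$, $C_0=C_*+F^*F$, $A_{m+1}\preceq A_*+F^*F$ and $C_{m+1}\succeq C_*$. Thus
$$
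\prod_{j=1}^{m+1}\rho_j^2\le\sigma^{2(m+1)}\frac{\Phi_{m+1}}{\Phi_0}
\le\sigma^{2(m+1)}\prod_{i=1}^p\frac{\sigma_i-\sigma^2}{\sigma_i(1-\sigma_i)}\cdot\frac{\sigma_i(\sigma_i-\sigma^2)}{\sigma^2(1-\sigma_i)}=\Theta_p^2.\qquad∎
$$

### Proof of Theorem 2

We start from the observation of [9, 10] that slow progress forces small least-squares corrections. The last step is a discrete analogue of hole-filling [22].

Shift indices so that $k=0$. For $j\ge0$, put
$$
R_j=\|e_j\|^2,\qquad q_j=\|e_j-u_j\|^2,\qquad \ell_j=\|u_j\|^2-R_{j+1}\ge0.
$$
For $j-m\le i\le j$, the projection property gives
$$
\langle u_j,e_i-u_j\rangle=0,\qquad\|e_i-u_j\|^2=\|e_i\|^2-\|u_j\|^2. \tag{B4}
$$
In particular, $R_j-R_{j+1}=q_j+\ell_j$.

Let $f$ be a unit eigenvector of $B$ for $\sigma_1^2$, and let $\Pi$ be the orthogonal projection onto $f^\perp$. By (4), $\|\Pi e_{j+1}\|\le\sigma_2\|\Pi y_j\|$ and
$$
\ell_j\ge\langle y_j,(I-B)y_j\rangle\ge(1-\sigma_2^2)\|\Pi y_j\|^2.
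$$
Hence
$$
\|\Pi e_{j+1}\|^2\le K\ell_j,\qquad K=\frac{\sigma_2^2}{1-\sigma_2^2}=\frac{\Lambda^2}{4(1+\Lambda)}<\frac d4. \tag{B5}
$$

Suppose that (6) fails. Then $R_0>0$, and after scaling we have $R_0=1$ and $R_0-R_N<h/6$. In Steps 1 and 2, fix $j$ with $d+1\le j\le N-1$.

**Step 1: the mixed residual is nearly parallel to $f$.** The $d+1$ numbers $\ell_{i-1}$ with $j-d\le i\le j$ sum to less than $h/6$. By (B5), one of these indices satisfies $\|\Pi e_i\|^2\le h/24$. By (B4), $\|e_i-u_j\|^2\le R_0-R_N<h/6$. Therefore $\|\Pi u_j\|^2\le3h/8$. Since $\|u_j\|^2\ge R_N>5/6$,
$$
\|\Pi u_j\|^2\le\frac h2\|u_j\|^2. \tag{B6}
$$

**Step 2: the ends of a window control the progress across it.** Let $D=e_{j-d}-e_j$. By (B4), $D\perp u_j$. Bessel's inequality for $f$, together with (B6), gives
$$
\langle f,D\rangle^2\le\Big(1-\frac{\langle f,u_j\rangle^2}{\|u_j\|^2}\Big)\|D\|^2\le\frac h2\|D\|^2.
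$$
Using (B5), we obtain
$$
(1-h/2)\|D\|^2\le\|\Pi D\|^2\le2K(\ell_{j-1}+\ell_{j-d-1}).
$$
If $\Lambda>0$, then
$$
R_{j-d}-R_j=\|D\|^2+2\langle D,e_j-u_j\rangle\le(1+\Lambda^{-1})\|D\|^2+\Lambda q_j.
$$
Now $2K(1+\Lambda^{-1})=\Lambda/2$ and $\Lambda=d(1-h)\le d(1-h/2)^2$. It follows that
$$
\sum_{i=j-d}^{j-1}(q_i+\ell_i)=R_{j-d}-R_j\le d\Big(1-\frac h2\Big)\Big(q_j+\frac{\ell_{j-1}+\ell_{j-d-1}}2\Big). \tag{B7}
$$
If $\Lambda=0$, then $K=0$ and $D=0$, so (B7) holds as well.

**Step 3: progress grows geometrically with the interval.** Let $d\le a<b\le N-d$, and sum (B7) over $a+1\le j\le b+d-1$. On the left, each index $i\in[a,b-1]$ occurs $d$ times. In the last bracket on the right, each $q_i$ and each $\ell_i$ has total weight at most one, and only indices in $[a-d,b+d-1]$ occur. Thus
$$
R_a-R_b\le(1-h/2)(R_{a-d}-R_{b+d}).
$$
Apply this $L$ times, starting from $(a,b)=(Ld,(L+1)d)$. By the choice of $L$,
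$$
R_{Ld}-R_{(L+1)d}\le e^{-hL/2}(R_0-R_N)<\tfrac16(1-\sigma_1^{2d}).
$$
On the other hand, $R_{i+1}\le\sigma_1^2R_i$ gives
$$
R_{Ld}-R_{(L+1)d}\ge(1-\sigma_1^{2d})R_{Ld}>\tfrac56(1-\sigma_1^{2d}).
$$
This contradiction proves (6). ∎

## C Proof: Nonlinear Operators and Stable Regularization

We treat (2) as the case $\eta=0$ of (8). In this appendix, $u_k=e_k-H_k\tau^{(k)}$ is the mixed residual that the method actually uses.

Comparison with $\tau=0$ gives $\|u_k\|\le\|e_k\|$ and $\eta\|H_k\|_F^2|\tau^{(k)}|^2\le\|e_k\|^2$. By Cauchy–Schwarz, Assumption 2 therefore holds with $c=\eta^{-1/2}$ whenever $\eta>0$.

Choose a closed ball $U$ about $Q^*$, of radius $r_0>0$, on which $\mathcal T$ is $C^1$ and $\|\mathcal T'\|\le\kappa<1$. The residual map $e(Q)=\mathcal TQ-Q$ satisfies
$$
(1-\kappa)\|Q-Q'\|\le\|e(Q)-e(Q')\|\qquad(Q,Q'\in U). \tag{C1}
$$
Let $\mu(r)=\sup_{\|Q-Q^*\|\le r}\|\mathcal T'(Q)-J\|$ and $C_1=(c+2)/(1-\kappa)$. The first lemma is the usual linearization, as in [6–8].

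**Lemma 1.** *Suppose that Assumption 2 holds, the window at time $k$ lies in $U$, and $C_1E_k\le r_0$. Then $Q^{(k+1)}\in U$ and*
$$
\|e_{k+1}-M_ku_k\|\le2C_1\,\mu(C_1E_k)\,E_k.
$$

*Proof.* By (C1), the window lies within $E_k/(1-\kappa)$ of $Q^*$, and $\sum_i|\tau_i^{(k)}|\|\delta_{k-i}\|\le cE_k/(1-\kappa)$. So (3) gives
$$
\|\delta_{k+1}\|\le\frac{(c+1)E_k}{1-\kappa},\qquad\|Q^{(k+1)}-Q^*\|\le C_1E_k.
$$
Put $g(Q)=\mathcal TQ-Q^*-J(Q-Q^*)$ and $g_i=g(Q^{(i)})$. Substituting $e_i=(J-I)(Q^{(i)}-Q^*)+g_i$ in (3) gives
$$
e_{k+1}-M_ku_k=g_{k+1}-g_k+\sum_{i=0}^{m-1}\tau_i^{(k)}(g_{k-i}-g_{k-i-1}).
$$
The map $g$ is $\mu(C_1E_k)$-Lipschitz on the ball of radius $C_1E_k$ about $Q^*$, and the bound follows. ∎

**Lemma 2.** *For each $\rho\in(\rho_*,1)$ there are an integer $N_0>m$ and $\zeta>0$ with the following property. Let $e_0,\dots,e_{m+N_0}$ be any vectors with $E_m\le1$. Suppose that for each $m\le k<m+N_0$ there is $y_k$ with*
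$$
\|e_{k+1}-B^{1/2}y_k\|\le\zeta,\qquad\|y_k\|^2\le\|e_k-H_k\tau\|^2+\zeta|\tau|^2\quad\text{for all }\tau.
$$
*Then $E_{m+N_0}\le\rho^{N_0}$.*

*Proof.* Choose $\rho'\in(\rho_*,\rho)$. By Theorems 1 and 2 and the inequalities after (4), there is $C_0$ such that every admissible sequence satisfies
$$
\|e_{m+l}\|\le C_0(\rho')^l\|e_m\|\qquad(l\ge0).
$$
Choose $N_0>m$ with $C_0(\rho')^{N_0-m}<\rho^{N_0}$.

If no $\zeta$ works, take counterexamples with $\zeta\to0$. The choice $\tau=0$ gives $\|y_k\|\le\|e_k\|$ and $\|e_{k+1}\|\le\|e_k\|+\zeta$. All the vectors are therefore bounded, and a subsequence converges.

In the limit, $e_{k+1}=B^{1/2}y_k$ and $\|y_k\|\le\|e_k-H_k\tau\|$ for every $\tau$. So the limit sequence, extended by zeros, is admissible. It has $\|e_m\|\le1$ and $E_{m+N_0}\ge\rho^{N_0}$, which contradicts the choice of $N_0$. ∎

**Proof of Theorems 3 and 4.** Take $N_0$ and $\zeta$ from Lemma 2. Put $\eta_0=\zeta(1-\kappa)^2/(8m)$ and fix $\eta\in[0,\eta_0]$. Let the initial window lie in $U$, so close to $Q^*$ that
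$$
C_1E_m\le r_0,\qquad2C_1\mu(C_1E_m)\le\min\{\zeta,1-\sigma_1\}.
$$
By (A1), $\|M_ku_k\|\le\sigma_1E_k$. Lemma 1 and induction now show that all iterates lie in $U$, that $E_k$ is nonincreasing, and that $\|e_{k+1}-M_ku_k\|\le\zeta E_k$.

By (C1),
$$
\eta\big(\|\Delta_k\|_F^2+\|H_k\|_F^2\big)\le\frac{8m\eta}{(1-\kappa)^2}E_k^2\le\zeta E_k^2.
$$
Put $y_k=W_ku_k$, with $W_k$ as in (A1). Minimality in (8) gives
$$
\|y_k\|^2\le\|e_k-H_k\tau\|^2+\zeta E_k^2|\tau|^2\quad\text{for all }\tau.
$$
If $E_k>0$, Lemma 2 applies to $e_{k-m}/E_k,\dots,e_{k+N_0}/E_k$ and gives $E_{k+N_0}\le\rho^{N_0}E_k$. If $E_k=0$, this inequality follows from monotonicity. So (7) holds with $C=\rho^{-N_0}$.

By (C1), the run converges to $Q^*$. When $\eta=0$, we may then apply (7) to a tail of the run, with any rate in $(\rho_*,1)$. Together with (C1) and the equivalence of norms, this proves the last claim of Theorem 3. ∎

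## D Proof: Bellman Operators

**Proof of Proposition 2.** (a) The norm is that of $L^2(\nu)$, in which $\|P\|\le1$ by Jensen's inequality and stationarity. The matrix $P$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$, where its norm is $\lambda$.

(b) Put $a=t|\nu^Tx|$ and $b=\operatorname{Var}_\nu(x)^{1/2}$, so that $\|x\|^2=a^2+b^2$. By Cauchy–Schwarz,
$$
\|Px\|^2\le(a+t\chi b)^2+\lambda^2b^2\le\Big(1+\frac{t^2\chi^2}{1-\lambda^2}\Big)\big(a^2+(1-\lambda^2)b^2\big)+\lambda^2b^2\le(2-\gamma)\|x\|^2.
$$
Thus $\sigma_1^2\le\gamma^2(2-\gamma)\le\gamma$. On the hyperplane $\nu^TPx=0$ we have $\|Px\|\le\lambda\|x\|$. The min-max principle gives $\sigma_2\le\gamma\lambda$. ∎

**Proof of Corollary 1.** In both cases $\sigma_2\le\lambda$ and $1-\sigma_1\ge(1-\gamma)/2$. Hence $\Theta_1\le2\lambda^m/(1-\gamma)$.

Next let $2\lambda/(1-\lambda)<d\le m$. Since $1-\sigma_1^{2d}\ge1-\gamma$, the block length in Theorem 2 satisfies $N\le(4d/h)\log\frac e{1-\gamma}$. Therefore
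$$
\rho_*\le\exp\Big(-\frac{h^2}{48\,d\,\log(e/(1-\gamma))}\Big),\qquad h\ge1-\frac{2\lambda}{d(1-\lambda)}.
$$
Taking $d=m$ proves (9). For the last claim, take $d=\max\{1,\lceil4\lambda/(1-\lambda)\rceil\}$. Then $h\ge1/2$ and $d\le4/(1-\lambda)$. ∎

## E Proof: Lower Bounds

In both constructions the states form a cycle, $S$ is the cyclic shift, and $\langle x,y\rangle=x^Ty/n$.

### Proof of Theorem 5

We prescribe the correlations of the orbit and then build the transition matrix. Lerman and Zhang [10] also obtain slow orbits from geometric correlations. Their orbits lie in the eigenspaces of maximal modulus and reproduce plain iteration. Ours must have a gap below the first singular value.

**Step 1: a singular Toeplitz matrix.** For $\rho<1$ close to one, put
$$
w=(w_0,\dots,w_m)^T=(1,1-\rho,\dots,1-\rho,1)^T,\qquad \Sigma=\sum_iw_i,\qquad c=\frac{1+\rho}{\Sigma}.
$$
Then $1-c=m(1-\rho)/\Sigma$. Define
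$$
\Gamma_{ij}=\frac{\rho^{|i-j|}-c}{1-c}\qquad(0\le i,j\le m).
$$
Summing geometric series gives $\sum_j\rho^{|i-j|}w_j=1+\rho$ for each $i$, so $\Gamma w=0$. As $\rho\to1$, we have $\Gamma_{ij}\to1-2|i-j|/m$.

**Step 2: an isometry close to the shift.** On the cycle of $2m$ states, let $v$ equal $1$ on $m$ consecutive states and $-1$ on the others. Then
$$
\langle S^iv,S^jv\rangle=1-2|i-j|/m\qquad(0\le i,j\le m).
$$
The vectors $v,\dots,S^{m-1}v$ form a basis of the $m$-dimensional space $V=\{x:S^mx=-x\}$. Indeed, $S^mv=-v$, and the differences $S^{i+1}v-S^iv$ for $0\le i<m$ are nonzero with disjoint supports.

By continuity of the Cholesky factorization, we can choose a basis $z_0,\dots,z_{m-1}$ of $V$ with Gram matrix $(\Gamma_{ij})_{i,j<m}$, such that $z_i\to S^iv$ as $\rho\to1$. Set $z_m=-\sum_{i<m}w_iz_i$. Then $z_m\to S^mv$. Since $\Gamma w=0$, the Gram matrix of $z_0,\dots,z_m$ is $\Gamma$.

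As $\Gamma$ is Toeplitz, the assignment $z_i\mapsto z_{i+1}$ for $i<m$ defines an isometry of $V$. Extend it by $S$ on $V^\perp$ to an orthogonal matrix $O$. Then $O\mathbf 1=\mathbf 1$, and $O\to S$ as $\rho\to1$. Write $z_j=O^jz_0$ for all $j\in\mathbb Z$.

**Step 3: the MDP.** Define $t>0$ and $\gamma$ by
$$
t^2=\frac{\rho(1-c)}{\sigma-\rho(1-c)},\qquad\gamma=c\rho(1+t^2).
$$
The first equation is equivalent to $\sigma t^2/(1-c)=\rho(1+t^2)$. The function $\gamma(\rho)$ is smooth near $\rho=1$, and
$$
1-\gamma=\Big(1+\frac m2-\frac m{2\sigma}\Big)(1-\rho)+O\big((1-\rho)^2\big).
$$
The leading coefficient equals $1-m/\Lambda>0$. So every $\gamma<1$ close to one occurs, and $\rho$ has the stated expansion. Put
$$
P=\frac\sigma\gamma\,O+\Big(1-\frac\sigma\gamma\Big)\frac{\mathbf 1\mathbf 1^T}{2m}.
$$
Its row and column sums equal one. Its entries are positive for $\rho$ close to one, because $O\to S$ and $\sigma<1$. The singular values of $J=\gamma P$ are $\gamma,\sigma,\dots,\sigma$.

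**Step 4: the orbit.** Set
$$
u_j=\rho^j(\mathbf 1+tz_j),\qquad e_j=Ju_{j-1}=\rho^{j-1}(\gamma\mathbf 1+\sigma tz_j).
$$
For $0\le l\le m$, the choice of $t$ and $\gamma$ gives
$$
\langle u_j,e_{j-l}\rangle=\rho^{2j-l-1}\Big(\gamma+\sigma t^2\frac{\rho^l-c}{1-c}\Big)=\rho^{2j}(1+t^2)=\|u_j\|^2. \tag{E1}
$$
Since $w$ is symmetric, $\sum_lw_lz_{j-l}=0$. Hence
$$
u_j=\sum_{l=0}^m\alpha_le_{j-l},\qquad\alpha_l=\rho^{l+1}\Big(\frac{1_{\{l=0\}}}\sigma+\Big(\frac1\gamma-\frac1\sigma\Big)\frac{w_l}\Sigma\Big).
$$
Taking the inner product with $u_j$ and using (E1) shows that $\sum_l\alpha_l=1$. By (E1) again, $u_j$ is the point of least norm in $\operatorname{aff}\{e_{j-m},\dots,e_j\}$.

We have $\alpha_l<0$ for $l\ge1$, and hence $\alpha_0>1$. The only linear relations among $z_{j-m},\dots,z_j$ are multiples of $w$, and $\Sigma\ne0$. So the residuals in the window are linearly independent, and the coefficients are unique.

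Start from $Q^{(i)}=(J-I)^{-1}e_i$ for $0\le i\le m$. Since the method produces $e_{j+1}=Ju_j$, induction shows that it follows this orbit. Along it, $\|e_j\|=\rho^j\|e_0\|$. ∎

### Proof of Proposition 3

Like the lower bounds in [12, 13], the construction lets information advance by one state per step. Take $n=2(k+1)$ and
$$
P=\lambda S+(1-\lambda)\mathbf 1\mathbf 1^T/n.
$$
Let $z$ equal $\sqrt{k+1}$ at one state, $-\sqrt{k+1}$ at the opposite state, and zero elsewhere. The vectors $\mathbf 1,z,Sz,\dots,S^kz$ are orthonormal.

For $e_0=\mathbf 1+z$ and $\psi(x)=\sum_{i=0}^ka_ix^i$, we have $\|e_0\|^2=2$ and
$$
\|\psi(J)e_0\|^2=\psi(\gamma)^2+\sum_{i=0}^ka_i^2(\gamma\lambda)^{2i}.
$$
The condition $\psi(1)=1$ gives
$$
\gamma^k=\psi(\gamma)-\sum_{i=0}^ka_i(\gamma\lambda)^i\,\lambda^{-i}(1-\gamma^{k-i}).
$$
Apply Cauchy–Schwarz, using $1-\gamma^l\le l(1-\gamma)$ and $\sum_{l\ge1}l^2\lambda^{2l}\le\lambda^2/(1-\lambda)^3$. This yields
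$$
\gamma^{2k}\le\|\psi(J)e_0\|^2\Big(1+\frac{(1-\gamma)^2}{\lambda^{2k-2}(1-\lambda)^3}\Big).
$$
The claim follows from $1+x\le2\max\{1,x\}$. ∎
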